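# Memory and confidence in noiseless Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with $M$ bits of memory reads $T$ exact Gaussian linear measurements of a uniformly random unit vector in $\mathbb R^d$ and must return it to angular error $\epsilon\le1/10$. Let $d$ be large, $M\ge C(d^2+d\log(1/\epsilon))$, and $T\ge C(d+d^3\log(1/\epsilon)/M)$. We show that the least failure probability is $\exp(-\Theta(\min\{MT^2/d^3,\,MT/d\}))$. For $o(d^2)$ memory we find exact exponents. If $T\sim2\tau d\log(1/\sin\epsilon)$ and $Cd\log(d/\epsilon)\le M=o(d^2)$, then the best success probability for fixed $0<\tau<1$, and the least failure probability for fixed $\tau>1$, equal $(\sin\epsilon)^{(1-\tau+\tau\log\tau+o(1))d}$.

## 1 Exact equations and rare failures

With unlimited memory, confidence in noiseless regression is free: after $d$ equations the failure probability is zero. The paper [1] shows that a memory bound makes precision cost samples. We ask what it does to confidence.

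**Definition 1.1 (The model of [1, Definition 1.1]).** A signal $S$ has the uniform law $\sigma$ on $S^{d-1}$. A learner reads the pairs $(x_t,\langle x_t,S\rangle)$ once, in order, where the rows $x_t\sim N(0,I_d)$ are independent of each other and of $S$. Between samples it holds one of at most $2^M$ states. Its measurable rules may use the index, a data-independent shared seed, fresh randomness, and unlimited computation. It stops by time $T$ and produces a unit vector $\widehat S$ from its last state, its stopping index, and its randomness. It *succeeds* if $\arccos\langle\widehat S,S\rangle\le\epsilon$. Let $\delta^*(d,M,T,\epsilon)$ be the infimum of the failure probability over all learners.

Throughout, $0<\epsilon\le1/10$, logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

**Theorem 1.2 (Memory and confidence).** *Let $d$ exceed an absolute constant, and put*
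$$\Phi=\min\Big\{\frac{MT^2}{d^3},\ \frac{MT}{d}\Big\}.$$

*(a) If $M\ge d^2$ and $T\ge d/4$, then $\delta^*\ge e^{-C\Phi}$.*

*(b) If $M\ge C(d^2+d\log(1/\epsilon))$ and $T\ge C(d+d^3\log(1/\epsilon)/M)$, then $\delta^*\le e^{-c\Phi}$. One learner attains this bound for every signal.*

**Corollary 1.3 (Sample complexity).** *Let $d$ be large, $M\ge C(d^2+d\log(1/\epsilon))$, and $0<\delta\le1/3$. The least horizon that allows failure probability at most $\delta$ is, up to absolute constant factors,*
$$d+\frac{d^3\log(1/\epsilon)}{M}+\sqrt{\frac{d^3\log(1/\delta)}{M}}+\frac{d\log(1/\delta)}{M}.$$

Lower bounds persist when memory is reduced. For every fixed $A>0$, large $d$, and $\delta\le1/3$, a learner with $Ad^2$ bits therefore needs
$$T\ge c_A\Big(d\log(1/\epsilon)+\sqrt{d\log(1/\delta)}+d^{-1}\log(1/\delta)\Big).$$
The first term is [1, Theorem 1.2]. The second exceeds it when $\log(1/\delta)>d\log^2(1/\epsilon)$.

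Below quadratic memory we obtain both tails with their exact constants. Put
$$L=\log(1/\sin\epsilon),\qquad h(\tau)=1-\tau+\tau\log\tau .$$

**Theorem 1.4 (Exact exponents).** *Let $d\to\infty$, with $M=o(d^2)$, any sequence $\epsilon(d)\in(0,1/10]$, and $T/(2dL)\to\tau\in(0,\infty)$.*

*(a) If $\tau<1$, then $1-\delta^*\le\exp(-(h(\tau)+o(1))dL)$.*

*(b) If $\tau>1$, then $\delta^*\ge\exp(-(h(\tau)+o(1))dL)$.*

*If also $M\ge Cd\log(d/\epsilon)$, both bounds are equalities, attained by the Kaczmarz iteration with rounding.*

Thus at fixed accuracy and $T=\alpha d$, the optimal failure exponent per dimension grows like $\frac12\alpha\log\alpha$ in the subquadratic range of Theorem 1.4. It has order $A\alpha^2$ with $Ad^2$ bits and $A$ large. We do not determine the exponent for small fixed $A$, or for $M=o(d^2)$ with $T/(dL)\to\infty$.

### 1.1 The confidence problem and earlier work

Following Raz's lower bound for parity [3], Sharan, Sidford, and Valiant [4] proved a memory–precision tradeoff for regression with very small noise. Dagan, Kur, and Shamir [5] proved quadratic space bounds for other linear prediction tasks.

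The closest predecessor is [1]. Its Proposition 5.3, recalled as (2) below, bounds the success probability by $(2\epsilon)^{(d-1)/2}$ times a factor exponential in the horizon. A companion paper [2] gives the explicit bound $T\ge2^{-16}d\log_2(1/\epsilon)$ for $o(d^2)$ memory and success probability $2/3$. Theorem 1.4(a) replaces the exponent in (2) by the optimal one for $o(d^2)$ memory. Neither earlier bound says anything once the horizon permits constant success. We know of no previous lower bound on the failure probability in that range.

Several tools are borrowed.

- The projection moment and the Hölder selection over states come from [1, Sections 3–4], with a predecessor in [4].
- Tilting to a less informative experiment is the sphere-packing method of channel coding [6]. Conditioning on success is a known route to strong converses [7].
- Our partition into balls adapts the density-restoring partition of [8].
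- The Hermite calculation in Lemma 3.1 is standard for single-index models [9].
- The learner in Section 4 combines iterative refinement, merge-and-reduce [10], and channel simulation by rejection sampling [11]. Compact encodings inside merge-and-reduce also appear in [12].
- For the Kaczmarz method and the product form of its error, see [13, 14].

### 1.2 Why the horizon enters quadratically

The following picture motivates Theorem 1.2. With $Ad^2$ bits, a learner can gain order $A$ digits of precision from every $O(d)$ equations. After $k$ such rounds it can use a batch of equations unless the batch is singular to precision $e^{-Ak}$. That accident has probability about $e^{-Akd}$. Failure requires it in every round, and $\sum_{k\le T/d}Akd$ has order $AT^2/d$. The growth stops when the estimate fills the memory, at precision $e^{-M/d}$.

### 1.3 Three changes of measure

For Theorem 1.2(a), we make the last coordinate of every row a hidden linear function of the others. The signal then cannot be identified. The hidden function is itself the signal of a noiseless Gaussian regression problem, so [1] limits how precisely the learner knows it. This limits the cost of imitating the collinear stream with ordinary Gaussian rows. Section 3 gives this reduction, and Section 4 gives the matching learner.

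For Theorem 1.4, Section 5 bounds the information gained in one block under a general change of the row law. Section 6 applies the bound twice. Conditioning on success gives part (a). Shrinking the rows along the current error direction gives part (b).

## 2 Conventions and imported estimates

Write $B(z,r)$ for a closed Euclidean ball and $\mathbb B=B(0,1)$. The norm $\|\cdot\|$ of a matrix is its operator norm.

By [1, Section 5.2], the rules may be taken to be everywhere-defined Borel kernels for almost every seed. Realize these kernels using uniform random variables, and fix all the learner's randomness. The success probability is the average of those of the resulting learners. In lower bounds we therefore consider only deterministic Borel learners.

By [1, Lemma 2.1], $\sigma(B(z,r))\le r^{d-1}$ when $|z|=1$. For arbitrary $z$ and unit $v$ we have
$$\sigma(B(z,r))\le(2r)^{d-1},\qquad \sigma\{s:\arccos\langle s,v\rangle\le\epsilon\}\le e^{-(d-1)L}.\tag{1}$$
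For the second bound, project the cap onto $v^\perp$. Its image is a ball of radius $\sin\epsilon$, and its area element is at most $2$. The sphere has area at least twice the volume of the unit $(d-1)$-ball.

Proposition 5.3 of [1] states that for large $d$, all $M,T\ge0$, and $q=\lfloor(d-1)/8\rfloor$, every learner satisfies
$$\mathbb P(\text{success})\le\Big[2\epsilon\exp\big(C(1+M/d^2)\lceil T/q\rceil\big)\Big]^{(d-1)/2}.\tag{2}$$

The unit $k$-ball has volume at most $(2\pi e/k)^{k/2}$. Hence a Gaussian vector $\xi\in\mathbb R^k$ with identity covariance, any mean, and $k\ge d$ satisfies
$$\mathbb P\{|\xi|\le u\sqrt d\}\le(2u)^k.\tag{3}$$
A standard Gaussian $k\times d$ matrix has norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [15]. We also use the variational inequality
$$\mathbb E_Q\log\Psi\le \mathrm{KL}(Q\|P)+\log\mathbb E_P\Psi\qquad(\Psi\ge0).\tag{4}$$

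## 3 A hidden collinearity

For $u\in S^{d-2}$, a *$u$-collinear row* is $(\xi,\langle\xi,u\rangle)$ with $\xi\sim N(0,I_{d-1})$. Its law is singular. Uncertainty about $u$ restores a density.

**Lemma 3.1 (Collinear blocks).** *Draw $U$ from a law $\nu$ on $S^{d-2}$, and then draw $m$ independent $U$-collinear rows. If the right side below is finite, this block has a density $\ell$ with respect to the standard Gaussian law $\gamma$ on $\mathbb R^{m\times d}$, and*
$$\int\ell^2\,d\gamma\le\iint\Big(\frac{2}{|u-u'|}\Big)^{2m}d\nu(u)\,d\nu(u').$$

*Proof.* For $0<\rho<1$, replace the last coordinate by $y=\rho\langle\xi,u\rangle+\sqrt{1-\rho^2}\,\zeta$, with $\zeta$ an independent standard Gaussian. By Mehler's formula, one row has relative density $\sum_k\rho^kH_k(\langle\xi,u\rangle)H_k(y)$, where $H_k$ are the orthonormal Hermite polynomials. The inner product of the densities for $u$ and $u'$ is
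$$\sum_k\rho^{2k}\langle u,u'\rangle^k=\frac1{1-\rho^2\langle u,u'\rangle}\le\frac4{|u-u'|^2}.$$
Take the $m$th power and integrate in $u,u'$. This proves the bound for the perturbed block. As $\rho\uparrow1$ the laws converge weakly, and a weak $L^2$ limit of their densities is the required $\ell$. ∎

**Proof of Theorem 1.2(a).** Put $m=\lfloor(d-2)/8\rfloor$ and $n=\lceil T/m\rceil\le CT/d$. Pad the stream with ignored rows to form $n$ blocks $X_1,\dots,X_n$. Let $W_b$ be the state after $b$ blocks if the learner is still running. Otherwise let it be the terminal state together with the stopping index.

Fix $s$, and let $P_s$ be the true experiment. In the experiment $Q_s$, draw $U$ uniformly from $S^{d-2}$ and supply $U$-collinear rows $x_t$ with labels $\langle x_t,s\rangle$.

*The collinear experiment fails.* Every row is orthogonal to $\omega=(U,-1)/\sqrt2$. Reflecting $s$ across $\omega^\perp$ preserves $\sigma$ and all the data. If $|\langle s,\omega\rangle|>1/10$, the two signals are more than $2\epsilon$ apart, so the common output fails for at least one. Therefore
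$$\int Q_s(\text{failure})\,d\sigma(s)\ge\tfrac12\,\sigma\{|s_1|>1/10\}\ge e^{-Cd}.\tag{5}$$

*The learner knows $U$ only coarsely.* Fix $s$ and $b<n$. For a running state $w$ with $Q_s(W_b=w)>0$, let $\nu_{b,w}$ be the conditional law of $U$. On the event $\mathcal R$ that the learner is still running, draw $U'$ afresh from $\nu_{b,W_b}$.

Then $U'$ is the output of a learner for the signal $U$ in dimension $d-1$. That learner has $s$ built into its rules. From $(\xi_t,\langle\xi_t,U\rangle)$ it forms $x_t$ and $\langle x_t,s\rangle$, and it simulates the original learner for $bm$ samples using $M+1$ bits. Chordal distance at most $t\le1/20$ implies angle at most $2t$. Thus (2) gives, for every $t>0$,
$$Q_s(\mathcal R,\ |U-U'|\le t)\le\big(20\,t\,e^{CMT/d^3}\big)^{(d-2)/2}.$$
Summing over the running states bounds the same probability by $\min\{1,2^Mt^{d-2}\}\le(2^Mt^{d-2})^{1/2}$. So it is at most $(20te^\Lambda)^{(d-2)/2}$, where
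$$\Lambda=C\min\{MT/d^3,\ M/d\}=C\Phi/T.$$
Since $(d-2)/2\ge4m$, integration of this tail gives
$$\mathbb E\big[\mathbf 1_{\mathcal R}(2/|U-U'|)^{2m}\big]\le2(40e^\Lambda)^{2m}.$$

Given $W_b=w$, the next block has the law in Lemma 3.1 with $\nu=\nu_{b,w}$. Call its density $\ell_{b,w}$. For stopped or unreachable $w$, put $\ell_{b,w}=1$. We have shown
$$\mathbb E_{Q_s}\int\ell_{b,W_b}^2\,d\gamma\le\chi:=1+2(40e^\Lambda)^{2m}.\tag{6}$$

*Return to the true experiment.* Let $\widetilde Q_s$ have density
$$Z=\prod_{b=0}^{n-1}\ell_{b,W_b}(X_{b+1})$$
with respect to $P_s$. By induction on $b$, each $W_b$ has the same law under $\widetilde Q_s$ and $Q_s$. In particular, their failure probabilities agree.

Each factor of $Z$ has $\widetilde Q_s$-mean at most $\chi$, by (6). Hölder's inequality gives
$$\mathbb E_{P_s}Z^{1+1/n}=\mathbb E_{\widetilde Q_s}Z^{1/n}\le\chi.$$
A second application gives
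$$Q_s(\text{failure})=\mathbb E_{P_s}[Z\mathbf 1_{\text{failure}}]\le P_s(\text{failure})^{1/(n+1)}\chi^{n/(n+1)}.$$
Average over $s$, using Jensen's inequality and (5). The true failure probability is at least
$$e^{-Cd(n+1)}\chi^{-n}\ge e^{-CT(1+\Lambda)}.$$
The hypotheses imply $\Phi\ge T/4$, so this is at least $e^{-C\Phi}$. ∎

## 4 A learner that certifies its error

The learner keeps an ellipsoid that is certain to contain the signal. A nearly singular batch leaves a few long axes, but the other axes still shrink.

Let $\theta=2^{-a}$, where the integer $a$ exceeds a large absolute constant. Let $N$ be the power of two with $4d\le N<8d$. A round consists of $N$ rows.

### 4.1 Storing one round

We need a rounding error that is always small in operator norm and is independent of the rows.

**Lemma 4.1 (Streaming quantization).** *Let $R$ be a known $d\times d$ matrix with singular values at least $1$ and $|\det R|\le\theta^{-3d}$. There is a seeded procedure with $O(ad^2)$ bits that reads the rows of a standard Gaussian $N\times d$ matrix $X$ and either aborts or returns $Y=X+E$. The matrix $E$ is defined even after an abort, is independent of $X$, and satisfies*
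$$\|E\|\le\|ER\|\le4\theta^2\sqrt d .$$
*The procedure aborts with probability at most $\theta^{d^2}$. It aborts at once on a row of norm above $2d/\theta$, and a returned matrix has $\|Y\|_F\le2d/\theta$.*

*Proof.* Place the rows at the leaves of a complete binary tree. A node at depth $j$ covers $k_j=N2^{-j}$ rows. In $\mathbb R^{k_j\times d}$ put
$$\Omega_j=\{Z:\|Z\|_F\le2d/\theta\},\qquad K_j=\{Z:\|ZR\|\le\theta^22^{-j}\sqrt d\}.$$
The seed gives each node its own infinite list of independent uniform points of $\Omega_j$.

The input $Z$ of a leaf is its row. The input of any other node is the stack of its children's outputs. If $Z+K_j\subset\Omega_j$, the output is the first listed point in $Z+K_j$. Otherwise the procedure aborts, and for the analysis the output is an independent uniform point of $Z+K_j$.

In either case the node adds noise that is uniform on $K_j$, conditionally on $X$ and all earlier noise. The total noise $E$ at the root is therefore independent of $X$. Stacking $2^j$ matrices multiplies a common norm bound by at most $2^{j/2}$, so
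$$\|ER\|\le\sum_{j\ge0}2^{j/2}\theta^22^{-j}\sqrt d\le4\theta^2\sqrt d.$$
All partial noise sums obey this bound and have Frobenius norm at most $4\theta^2d$. Thus every containment test passes if $\|X\|_F\le d/\theta$. The complementary event has probability at most $2^{Nd/2}e^{-d^2/(4\theta^2)}$.

For $k\le8d$, a Gaussian $k\times d$ matrix has norm at most $C\sqrt d$ with probability at least $1/2$. Its density is at most one. Hence the operator-norm ball of radius $t$ has volume at least $(ct/\sqrt d)^{kd}$. Right multiplication by $R$ multiplies volume by $|\det R|^k$. It follows that
$$\operatorname{vol}\Omega_j/\operatorname{vol}K_j\le V_j:=(C\theta^{-6}4^j)^{k_jd}.$$
Abort also if a selected list index exceeds $\lceil2ad^2V_j\rceil$. At each of the fewer than $16d$ nodes, this has probability at most $e^{-2ad^2}$. The total abort probability is at most $\theta^{d^2}$.

Process each node as soon as its input is available. Between rows, at most one list index per depth is stored. The number of bits is
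$$\sum_jO\big(2^{-j}d^2(a+j)+\log(ad^2)\big)=O(ad^2).\qquad∎$$

**Lemma 4.2 (Small singular values).** *The singular values $s_1\ge\dots\ge s_d$ of $Y=X+E$ satisfy*
$$\mathbb P\{s_d\le u\sqrt d\}\le u^d\quad(0<u\le c),\qquad\mathbb E\prod_{i=1}^d(\sqrt d/s_i)^d\le C^{d^2}.$$

*Proof.* Condition on $E$. For small $u$, we have $\|Y\|\le\sqrt d/u$ except with probability $e^{-d/(8u^2)}$. When this norm bound holds, $s_d\le u\sqrt d$ forces $|Yv|\le2u\sqrt d$ at some point $v$ of a fixed $u^2$-net of the sphere. By (3), that has probability at most $(3/u^2)^d(4u)^{4d}$. The sum of the two bounds is at most $u^d$.

The product of the $s_i$ equals the product of the distances from each column to the span of the preceding columns. Given those columns, each distance $D$ satisfies $\mathbb P\{D\le u\sqrt d\}\le(2u)^{3d}$ by (3). Thus $\mathbb E(\sqrt d/D)^d\le C^d$. Integrate one column at a time. ∎

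### 4.2 Refining a certificate

**Proof of Theorem 1.2(b).** We first fix a finite family of ellipsoids.

Call a diagonal matrix $D$ *admissible* if its diagonal entries lie in $\{1,2,4,\dots\}$ and $\det D\le\theta^{-3d}$. There are at most $2^{4ad}$ such matrices. For each, choose a maximal $1$-separated subset of $\{VD:V\in O(d)\}$ in operator norm, and call its members *shapes*.

Let $\mathcal K$ be the unit operator-norm ball. The balls of radius $1/2$ about the shapes have disjoint interiors and lie in $\frac32\mathcal KD$. So there are at most $3^{d^2}(\det D)^d$ shapes for each $D$. Every $VD$ is within distance $1$ of a shape $R$, and then
$$VD\,\mathbb B\subset R\,\mathbb B+\mathbb B\subset2R\,\mathbb B.\tag{7}$$

A *certificate* consists of a level $k\in\{0,\dots,d\}$, a shape $R$, and a point $z$ of a fixed $\theta^d/2$-net of $B(0,2\theta^{-3d})$. It takes $O(ad^2)$ bits. With $r=\theta^k$, the learner maintains
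$$s\in z+rR\,\mathbb B.\tag{8}$$
It starts with $k=0$, $z=0$, and $R=I$, which we include in the nets.

*One round.* Run Lemma 4.1 with the current $R$ and fresh lists. Also store each residual $\langle x_t,s\rangle-\langle x_t,z\rangle$ to within $\theta^2r$. Before an abort, these residuals are at most $2dr\theta^{-3d-1}$ in absolute value, so their rounded vector $\tilde y$ takes $O(ad^2)$ bits. After an abort, keep the old certificate and wait for the next round. Otherwise (8) gives
$$|Y(s-z)-\tilde y|\le r\|ER\|+\theta^2r\sqrt N\le\theta r\sqrt d/4.$$
Let $\hat s$ minimize $|Y(\hat s-z)-\tilde y|$. Projecting onto the column space of $Y$ yields
$$|Y(s-\hat s)|\le\theta r\sqrt d/4.\tag{9}$$

If $s_d\ge\theta r\sqrt d/\epsilon$, then $|s-\hat s|\le\epsilon/4$. In this case round $\hat s/|\hat s|$ to an angular $\epsilon/2$-net and stop. The rounded vector takes $O(d\log(1/\epsilon))$ bits and is a successful output.

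Otherwise let $D_i$ be the least power of two that is at least $\max\{1,\sqrt d/s_i\}$. If $D=\operatorname{diag}(D_i)$ is not admissible, or $k=d$, keep the old certificate. In the remaining case, (9) gives $s\in\hat s+(\theta r/4)VD\,\mathbb B$, where $V$ consists of the right singular vectors of $Y$. In particular $|\hat s|\le2\theta^{-3d}$. Round $\hat s$ to the net and $VD$ to a shape. By (7), the result satisfies (8) at level $k+1$.

*Bad rounds.* Call a round *bad* if it aborts or the matrix $D$ defined from $Y$ is not admissible. Without an abort, the arithmetic–geometric mean inequality gives
$$\det D\le2^d\Big(1+\frac{\|Y\|_F^2}{d^2}\Big)^{d/2}\prod_i\frac{\sqrt d}{s_i}\le\Big(\frac6\theta\Big)^d\prod_i\frac{\sqrt d}{s_i}.$$
By Lemma 4.2 and Markov's inequality, a round is bad with probability at most
$$\theta^{d^2}+(C\theta^2)^{d^2}\le2\theta^{d^2},$$
conditionally on the signal and the past.

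*The failure probability.* Take $a=\lfloor M/(C_1d^2)\rfloor$, with $C_1$ large enough for the learner to fit in $M$ bits. There are $n=\lfloor T/N\rfloor$ rounds. Put $k_0=\min\{d,\lfloor n/4\rfloor\}$. With a large constant in the hypotheses, $a$ is large, $n\ge4$, and $\theta^{k_0/2}\le\epsilon$.

If the learner is running below level $k_0$ after $\lceil n/2\rceil$ rounds, at least $n/4$ of those rounds were bad. This has probability at most $2^n(2\theta^{d^2})^{n/4}$.

At a level $k\ge k_0$, apply Lemma 4.2 with $u=\theta^{k+1}/\epsilon$. A round fails to stop with conditional probability at most $\theta^{d^2}+\theta^{dk_0/2}$. The total failure probability is therefore at most
$$2^n(2\theta^{d^2})^{n/4}+(2\theta^{dk_0/2})^{\lfloor n/2\rfloor}\le e^{-c\,adk_0n}\le e^{-c\Phi}.$$
Every estimate holds for each fixed signal. ∎

**Proof of Corollary 1.3.** The upper bound follows from Theorem 1.2(b). For the lower bound, success probability $2/3$ forces $T>d/4$ by [1, equation (32)]. Then (2) gives $CMT/d^3\ge\log(1/(3\epsilon))\ge\frac12\log(1/\epsilon)$. Theorem 1.2(a) gives $C\Phi\ge\log(1/\delta)$, which supplies the last two terms. ∎

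## 5 Information in one block

The block estimate of [1] loses a factor $e^{Cd}$. Exact exponents require a loss of $e^{o(m)}$ on a block of $m$ rows. In this section, $2\le p\le m$ are integers, $\beta=3m\le(d-1)/2$, and $p'=p/(p-1)$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^{m\times d}$, and put $\lambda(dX,dy)=\gamma(dX)\,dy$.

Call a probability measure $\nu$ *spread at radius $r$* if it is supported in a ball of radius $r$ and
$$\nu(B(x,t))\le e\,(t/r)^\beta\qquad(x\in\mathbb R^d,\ t>0).$$

**Lemma 5.1 (Projection of a spread measure).** *Let $\nu$ be spread at radius $r$. Under $\gamma\otimes\nu$, the pair $(X,Xs)$ has a density $F$ with respect to $\lambda$, and*
$$\|F\|_p\le e^{\Delta}(\sqrt{2\pi}\,r)^{-m/p'},\qquad\Delta=Cp\log(em/p).$$

*Proof.* Let $\Pi$ be an affine plane of dimension $j\le p-2$. Put $u=\sqrt{p/\beta}$, and let $t\le r$. The projection of the supporting ball onto $\Pi$ has a $ut$-net with at most $(3r/(ut))^j$ points. A support point within $t$ of $\Pi$ is within $t\sqrt{1+u^2}$ of this net. Since $(1+u^2)^{\beta/2}\le e^{p/2}$,
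$$\nu\{\operatorname{dist}(s,\Pi)\le t\}\le e^{1+p/2}(3/u)^p(t/r)^{\beta-j}.$$
As $\beta-j\ge2m$, integration gives $\int\operatorname{dist}(s,\Pi)^{-m}d\nu\le e^\Delta r^{-m}$.

Add independent $N(0,\eta^2I_m)$ noise to the labels, and call the resulting density $F_\eta$. The Gaussian difference identity [1, Lemma 3.3] and Gram–Schmidt give
$$\int F_\eta^p\,d\lambda\le(2\pi)^{-m(p-1)/2}\int\prod_{i=2}^p\operatorname{dist}\big(s_i,\operatorname{aff}(s_1,\dots,s_{i-1})\big)^{-m}d\nu^{\otimes p}.$$
Integrate in $s_p,\dots,s_2$ successively. This proves the stated bound for $F_\eta$. A weak $L^p$ limit as $\eta\downarrow0$ is the exact density. ∎

**Lemma 5.2 (Partition into spread pieces).** *Let $\nu\le\Gamma\sigma$ be a probability measure supported in a ball of radius $r\le1$. Up to a null set, there is a countable Borel partition $(E_i)$ such that $\nu(\cdot\mid E_i)$ is spread at some radius $r_i\le r$. Its entropy satisfies*
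$$\sum_i\nu(E_i)\log\frac1{\nu(E_i)}\le1+\beta\sum_i\nu(E_i)\log\frac r{r_i}\le2+\log(2^d\Gamma).$$

*Proof.* Suppose the set remaining before step $i$ has mass $\rho_i>0$. Take the largest integer $k_i\ge0$ such that a ball of radius $r_i=re^{-k_i/\beta}$ contains remaining mass at least $e^{-k_i}\rho_i$. Let $E_i$ be the remaining part of that ball.

The value $0$ qualifies. By (1), a qualifying $k$ satisfies $e^{-k}\rho_i\le2^d\Gamma e^{-2k}$. Hence the largest value exists, and
$$k_i\le\log(2^d\Gamma/\rho_i).\tag{10}$$
If the masses $\rho_i$ had a positive limit, (10) would bound $\nu(E_i)$ below for infinitely many $i$. Thus the pieces exhaust $\nu$.

By maximality, for each integer $l\ge0$, a ball of radius $r_ie^{-l/\beta}$ has $\nu(\cdot\mid E_i)$-mass at most $e^{-l}$. Rounding an arbitrary radius upward proves spreadness. Finally,
$$\nu(E_i)\ge e^{-k_i}\rho_i,\qquad \sum_i\nu(E_i)\log(1/\rho_i)\le\int_0^1\log(1/x)\,dx=1.$$
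These facts and (10) give both entropy bounds. ∎

In the next lemma the rows may depend on the signal.

**Lemma 5.3 (One block under a changed law).** *Let $S$ have a law $\nu$ with bounded $\sigma$-density, supported in $B(z,r)$, where $r\le1$. Let $X$ be a random $m\times d$ matrix with*
$$K=\mathrm{KL}(\mathcal L(S,X)\,\|\,\nu\otimes\gamma)<\infty,$$
*and put $G=X(S-z)/|S-z|$. Let $W=g(X,XS)$, where $g$ is Borel and takes at most $\mathcal N$ values. Partition each conditional law $\nu_w=\mathcal L(S\mid W=w)$ by Lemma 5.2. Let $J$ index the piece containing $S$, and let $r'$ be its radius. Then for every $v>0$,*
$$I(S;W,J)\le K+\frac1{p'}\Big(\frac m2\log v+\frac{\mathbb E|G|^2}{2v}\Big)+4m\,\mathbb E\log\frac r{r'}+1+\Delta+\frac{\log\mathcal N}p.$$

*Proof.* Let $R_w=d\nu_w/d\nu$, with $R_w=0$ for values of probability zero. Let $\varphi(X,\cdot)$ be the $N(Xz,vr^2I_m)$ density, so that $\int\varphi\,d\lambda=1$. Consider
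$$\Psi(s,X)=R_w(s)\,\big(\sqrt{2\pi}\,r'(w,s)\big)^{m/p'}\,\varphi(X,Xs)^{1/p'},\qquad w=g(X,Xs).$$

To integrate $\Psi$ against $\nu\otimes\gamma$, write each $\nu_w$ as a convex combination of its spread pieces. The radius factor in $\Psi$ cancels the one in Lemma 5.1. Hölder's inequality, first on matrix–label space and then over $w$, gives
$$\int\Psi\,d(\nu\otimes\gamma)\le e^\Delta\sum_w\Big(\int_{\{g=w\}}\varphi\,d\lambda\Big)^{1/p'}\le e^\Delta\mathcal N^{1/p}.$$

Under the actual law, $\mathbb E\log R_W(S)=I(S;W)$ and $|X(S-z)|\le r|G|$. Hence
$$\mathbb E\log\Psi\ge I(S;W)-\frac1{p'}\Big(m\,\mathbb E\log\frac r{r'}+\frac m2\log v+\frac{\mathbb E|G|^2}{2v}\Big).$$
Apply (4). By Lemma 5.2, revealing $J$ adds information at most $1+3m\,\mathbb E\log(r/r')$. ∎

## 6 From blocks to the exact exponents

Assume the hypotheses of Theorem 1.4, and put
$$\eta=\max\{M/d^2,1/d\}^{1/4},\qquad m=\lceil\eta d\rceil,\qquad p=\lceil\eta^2d\rceil.$$
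Then $m=o(d)$, $p=o(m)$, and $p\to\infty$. Pad the stream to $n=\lceil T/m\rceil$ blocks. Its length is $T'=nm=(2\tau+o(1))dL$. Let $P$ be the true law of $(S,X_1,\dots,X_n)$.

In this section, $W_b$ records either the state at the end of block $b$, or the terminal state and stopping position within that block. It is constant after an earlier stop. It takes at most $\mathcal N=(m+2)2^M$ values, and
$$1+\Delta+(\log\mathcal N)/p=o(m).\tag{11}$$

### 6.1 The information in a stream

Let $Q$ be another law of $(S,X_1,\dots,X_n)$. Suppose that $\mathrm{KL}(Q\|P)<\infty$ and that the marginal $Q_S$ has a bounded $\sigma$-density.

We construct records $\mathcal H_b=(W_1,J_1,\dots,W_b,J_b)$. Each record determines a ball $B(z_b,r_b)$ containing $S$, starting from $B(0,1)$. At step $b$, apply Lemma 5.3 under $Q$, conditionally on $\mathcal H_{b-1}$. It supplies $J_b$ and the next ball. By induction, the last bound of Lemma 5.2 shows that $\mathcal H_b$ has finite entropy and that $\mathbb E_Q\log(1/r_b)<\infty$. Put
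$$e_b=\frac{S-z_{b-1}}{|S-z_{b-1}|},\qquad G=(X_1e_1,\dots,X_ne_n)\in\mathbb R^{T'}.$$
On the $Q$-null set where $e_b$ is undefined, take a fixed unit vector.

The direction $e_b$ is a function of $(S,X_1,\dots,X_{b-1})$. This function depends on $Q$ only through the law of those variables. Under $P$, therefore, $G$ is a standard Gaussian vector.

**Proposition 6.1.** *Let $\mathcal I=\mathbb E_Q\,\mathrm{KL}(Q_{S\mid\mathcal H_n}\|\sigma)$. For every $v>0$,*
$$(1-o(1))\,\mathcal I\le\mathrm{KL}(Q\|P)+\frac1{p'}\Big(\frac{T'}2\log v+\frac{\mathbb E_Q|G|^2}{2v}\Big)+o(dL).\tag{12}$$
*The error terms are uniform in $Q$ and in the learner.*

*Proof.* The chain rule gives
$$\mathcal I=\mathrm{KL}(Q_S\|\sigma)+\sum_bI(S;W_b,J_b\mid\mathcal H_{b-1}).$$
Apply Lemma 5.3 to each summand. The record $\mathcal H_{b-1}$ is a function of $(S,X_1,\dots,X_{b-1})$. By convexity and the chain rule, the terms $K$ and $\mathrm{KL}(Q_S\|\sigma)$ therefore sum to at most $\mathrm{KL}(Q\|P)$.

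The errors (11) sum to $o(T')$. The radius terms telescope to $4m\,\mathbb E_Q\log(1/r_n)$. By (1),
$$\mathcal I\ge(d-1)\,\mathbb E_Q\log\frac1{2r_n}.$$
So the radius terms total at most $4m\mathcal I/(d-1)+4m\log2$. Since $m=o(d)$, this proves (12). ∎

### 6.2 The two tails

**Proof of Theorem 1.4(a).** Write the success probability as $e^{-K}$; we may assume it is positive. Let $Q$ be $P$ conditioned on success. Then $\mathrm{KL}(Q\|P)=K$ and $Q_S\le e^K\sigma$.

The output is determined by $\mathcal H_n$. Under $Q$ it is always within angle $\epsilon$ of $S$, so (1) gives $\mathcal I\ge(d-1)L$.

Take $v=1/\tau>1$. Since $G$ is standard Gaussian under $P$, inequality (4) gives
$$\frac{v-1}{2v}\,\mathbb E_Q|G|^2\le K+\frac{T'}2\log v.$$
Substitution in (12) yields
$$(1-o(1))\,dL\le\frac v{v-1}\Big(K+\frac{T'}2\log v\Big).$$
This is $K\ge(1-\tau+\tau\log\tau-o(1))\,dL$. ∎

**Proof of Theorem 1.4(b).** Fix $0<v<1/\tau$. We define $Q$ and the records together, one block at a time. Draw $S$ from $\sigma$. Given $S$ and the earlier blocks, draw the rows of $X_b$ independently from
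$$N\big(0,\ I-(1-v)e_be_b^{\mathsf T}\big).$$
The recursion is well defined because $e_b$ uses only the part of $Q$ already constructed.

Under $Q$, the vector $G$ has law $N(0,vI_{T'})$, and
$$\log\frac{dQ}{dP}=-\frac{T'}2\log v-\frac{1-v}{2v}|G|^2,\qquad \mathrm{KL}(Q\|P)=\frac{T'}2(v-1-\log v).$$
Since $p'\to1$, the logarithms in (12) cancel up to $o(dL)$. What remains is $\mathcal I\le(\tau v+o(1))\,dL$.

Here $\mathcal I=I(S;\mathcal H_n)$. Fano's inequality and (1) give
$$Q(\text{success})\le\frac{\mathcal I+\log2}{(d-1)L}\le\tau v+o(1).$$
By the law of large numbers, $\log(dQ/dP)\le\mathrm{KL}(Q\|P)+o(T')$ with $Q$-probability $1-o(1)$. Consequently
$$P(\text{failure})\ge(1-\tau v-o(1))\exp\big(-(\tau(v-1-\log v)+o(1))\,dL\big).$$
Let $d\to\infty$ and then $v\uparrow1/\tau$. The exponent $\tau(v-1-\log v)$ tends to $h(\tau)$. ∎

### 6.3 Attainment

The Kaczmarz iteration starts from $z_0=0$ and projects $z_{t-1}$ onto the solution hyperplane of equation $t$. By rotation invariance,
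$$|z_T-s|^2=\exp\Big(-\sum_{t\le T}\xi_t\Big),$$
where the variables $1-e^{-\xi_t}$ are independent with law $\operatorname{Beta}(\frac12,\frac{d-1}2)$.

The density of $\xi_t$ is proportional to $(1-e^{-x})^{-1/2}e^{-(d-1)x/2}$. Its ratio to $x^{-1/2}e^{-(d-1)x/2}$ is increasing. Thus $(d-1)\sum_t\xi_t$ stochastically dominates $\chi^2_T$.

Round each iterate to a net of $B(0,3)$ with mesh $\sin\epsilon/(dT)$. For large $d$ this takes $O(d\log(d/\epsilon))$ bits. Projections are nonexpansive, so the last rounded iterate is within $\sin\epsilon/d$ of $z_T$.

If $(d-1)\sum_t\xi_t\ge2dL$, then $|z_T-s|\le(1-1/d)\sin\epsilon$, because $L\ge1$. The rounded iterate is then within $\sin\epsilon$ of $s$, and its direction is a successful output. For every signal, therefore,
$$\mathbb P(\text{success})\ge\mathbb P\{\chi_T^2\ge2dL\}.$$
By Cramér's theorem, the upper tail for $\tau<1$ and the lower tail for $\tau>1$ have exponent
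$$\frac T2\Big(\frac1\tau-1+\log\tau+o(1)\Big)=(h(\tau)+o(1))\,dL.$$
This completes the proof of Theorem 1.4. ∎
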